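# On Simultaneous Braess's Paradoxes: Stick Breaking and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braess's Paradox shows that deleting edges from a congested network can lower the latency of selfish traffic. The known bounds on its severity compare a network with one subnetwork. We ask how the latencies of all $2^k$ subnetworks obtained by deleting some of $k$ given edges are related. We consider one source, one sink, and one fixed traffic rate. Unless we say otherwise, all continuous, non-negative, non-decreasing latency functions are allowed.

We determine exactly which improvements can be achieved simultaneously. If a network has latency $L$, then its edges can be placed on a stick of length $L$ so that, after any set of edges is deleted, the latency is at least the length of the longest piece obtained by breaking the stick at those edges. Conversely, for every placement of $k$ edges, one network attains all $2^k$ bounds. For example, $j$ deletions are known to improve the latency by a factor of up to $j+1$. If edges are deleted one at a time, the best constant $c$ for which a factor $c(j+1)$ can be sustained for arbitrarily many steps is $\ln 2$.

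We also prove that within a factor of two there is no constraint at all. Every function from the $2^k$ subnetworks to $[1,2]$ is realized exactly by some network, and the constant 2 is optimal. With linear latency functions, every real function is realized up to an additive constant. Both constructions take polynomial time when the function is given by a circuit. Consequently, with piecewise linear latency functions, improving a network until no single edge change helps is PLS-complete.

# 1 Introduction

### Selfish Routing and Braess's Paradox

When many small users choose their own routes through a congested network $G$, traffic settles at a Nash equilibrium. All users traveling from the source $s$ to the sink $t$ then experience the same latency $L(G)$ [1, 20].

Braess [3] observed that deleting an edge can lower this latency. In the standard example, edges $(s,v)$ and $(w,t)$ have latency equal to their flow, edges $(s,w)$ and $(v,t)$ have latency 1, and edge $(v,w)$ has latency 0. One unit of traffic experiences latency 2 with the edge $(v,w)$ and latency $3/2$ without it.

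Roughgarden [16] determined how severe the paradox can be. In a network with $n$ vertices, deletions improve the latency by a factor of at most $\lfloor n/2\rfloor$, and his *Braess graphs* attain this factor. He also proved that approximating the best subnetwork within any smaller factor is NP-hard. Lin, Roughgarden, and Tardos [13] (see also [14]) proved that deleting $j$ edges improves the latency by a factor of at most $j+1$. The Braess graphs attain this bound too.

### The Objective Function of Network Design

Each of these bounds compares two networks. A planner with a set $K$ of $k$ optional edges must compare $2^k$ networks, one network $G_S$ for each set $S\subseteq K$ of edges kept. We call the function $S\mapsto L(G_S)$ the *profile* of the network. It is the objective function of the design problem of [16], and we ask what it can look like.

The question is already interesting for two edges. Can each edge alone halve the latency when deleted, while the pair divides it by three? The known bounds permit this. One can also ask whether profiles have any structure, such as diminishing returns, that would help an algorithm that changes one edge at a time.

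Much later work concerns which graphs admit the paradox [6, 15], how often it occurs in random networks [18], and when it can be detected efficiently [9]. Verbree and Cherukuri [19] relate the latencies of a network and a subnetwork as the traffic rate varies. Interactions between edges have been seen in examples. Yao et al. [22] show that adding several individually harmful links can be beneficial, and heuristics for road networks close links one after another [4, 5]. To our knowledge, no earlier work asks which interactions are possible. The closest results are the bounds of [13, 14, 16].

### Our Results: Stick Breaking

Give each edge a position in the interval $[0,L(G)]$. For a set $D$ of edges, let $\mathrm{gap}(D)$ be the length of the longest piece when the interval is cut at the positions of the edges of $D$. We prove that every network has a choice of positions for which

$$L(G-D)\ \ge\ \mathrm{gap}(D)\qquad\text{for all } D$$

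(Theorem 4.1). The positions can be read off a single equilibrium. Conversely, for every choice of positions for $k$ edges, some network attains equality for all $2^k$ sets (Theorem 4.3). This characterizes the improvements that can be achieved simultaneously. It implies the bounds $\lfloor n/2\rfloor$ and $j+1$, and it has the following further consequences.

- If each of several edges halves the latency when deleted alone, then deleting them together does no better. So the answer to the two-edge question is no.
- Suppose that edges are deleted one at a time. The improvement after $j$ steps can be at least $(j+1)\ln 2$ for every $j\le k$. No larger constant is possible for all $k$.
- Deleting a uniformly random subset of $K$ leaves an expected latency of at least $(1-o(1))\frac{\log_2 k}{k}L(G)$, and this is tight. The bound of [13] gives only about $\frac{2}{k}L(G)$.

### Our Results: Universality

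We next show that profiles are unconstrained at smaller scales.

- *General latency functions.* Every function $F:2^K\to[1,2]$ is a profile, and 2 cannot be replaced by a larger number (Theorem 5.1). We can also make it arbitrarily costly to delete any edge outside $K$.
- *Linear latency functions.* Every function $F:2^K\to\mathbb{R}$ is a profile up to an additive constant (Theorem 5.2). Here, however, a range $[1,1+\delta]$ in which every function is a profile must have $\delta\le\sqrt{2/k}$ (Proposition 5.3).

In particular, every ranking of the $2^k$ designs occurs, even with linear latency functions. Our networks may be exponentially large, but they have polynomial size when $F$ has a small circuit. This yields completeness results for local search and for design under edge failures (Corollary 5.4).

We do not characterize all profiles. For non-decreasing functions, we give a necessary condition and a sufficient condition that differ only in the order of two quantifiers (Theorem 6.1). They coincide when $k\le 3$, and when the latency depends only on the number of edges kept.

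Several of our tools come from elsewhere. The proof of Theorem 4.1 refines the comparison of light and heavy edges in [13, 16], and it is a form of the "no-gain" principle for resistor networks [21]. Our maximum and minimum gates are the diode gates of circuit design. The stick-breaking estimates behind the constant $\ln 2$ are due to de Bruijn and Erdős [7]. We remove negations from circuits by Berkowitz's method of slice functions [2]. The universality theorems are similar in spirit to the "anything goes" theorem for excess demand functions [8].

### Organization

Section 2 defines the model. Section 3 develops a method for building networks with a prescribed profile. Section 4 proves the stick-breaking results, and Section 5 proves the universality results. Section 6 treats non-decreasing profiles, and Section 7 lists open questions.

# 2 Preliminaries

## 2.1 The Model

An *instance* $(G,r,\ell)$ consists of a directed multigraph $G$ with a source $s$ and a sink $t$, a traffic rate $r>0$, and a continuous, non-negative, non-decreasing latency function $\ell_e$ for each edge $e$. A latency function is *linear* if it has the form $ax+b$ with $a,b\ge0$.

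A *feasible flow* $f$ distributes $r$ units among the $s$-$t$ paths, and $f_e$ denotes the amount on edge $e$. In an acyclic graph it suffices to specify non-negative amounts $f_e$ that satisfy flow conservation. We write $x^+=\max\{x,0\}$.

## 2.2 Flows at Nash Equilibrium

A feasible flow is a *Nash flow* if it uses only paths that are shortest for the lengths $\ell_e(f_e)$. Nash flows exist, and the latency of their paths is the same for all of them [1]. We denote it by $L(G)$. If $G$ has no $s$-$t$ path, we put $L(G)=\infty$.

A *labeling* for $f$ is a real function $d$ on the vertices such that $d(s)=0$ and

$$d(v)-d(u)\le \ell_e(f_e)\quad\text{for every edge } e=(u,v),\text{ with equality if } f_e>0. \tag{1}$$

The following is a variant of [16, Proposition 2.10].

**Proposition 2.1** *If a feasible flow $f$ has a labeling $d$, then $f$ is a Nash flow and $L(G)=d(t)$. Conversely, if $f$ is a Nash flow, then $d(v)=\min\{\mathrm{dist}(s,v),L(G)\}$ is a labeling for $f$, where distances use the lengths $\ell_e(f_e)$.*

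*Proof:* Summing (1) shows that every $s$-$t$ path has latency at least $d(t)$, with equality for the paths that $f$ uses. For the converse, distances satisfy the inequality in (1), with equality along shortest paths. Truncation at $L(G)$ preserves the inequality and does not affect vertices on used paths. ■

We call this last labeling *standard*. Its values lie in $[0,L(G)]$.

## 2.3 Profiles

Let $K=\{1,\dots,k\}$, with $k\ge1$, be a set of edges of $G$. We call these edges *optional* and all other edges *fixed*. A *state* is a set $S\subseteq K$, and $G_S$ is the graph obtained by deleting $K\setminus S$. For $e\in K$, let $\chi_e(S)$ be 1 if $e\in S$ and 0 otherwise.

**Definition 2.2** A function $F:2^K\to[0,\infty)$ is a *profile* if there is an instance with optional edges $K$ such that $L(G_S)=F(S)$ for every state $S$.

Each element of $K$ is a single edge. The traffic rate and the latency functions are the same in every state.

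# 3 Networks That Compute

To build a network with a given profile, we first prescribe its labels in every state. We then find flows and latency functions that agree with them.

## 3.1 Blueprints

It is convenient to allow negative flows at first. A *basic function* is a function on $\mathbb{R}$ of one of the forms

$$c,\qquad \sigma(x-R)^+,\qquad \sigma\min\{x,R\}\qquad (c,R\ge0,\ \sigma>0).$$

We call $R$ its *threshold*.

**Definition 3.1** A *blueprint* is an acyclic graph with optional edges $K$, together with the following data. Each vertex $v$ has a *label* $d_v:2^K\to\mathbb{R}$, with $d_s=0$. Each edge $e$ has a *load* $x_e:2^K\to\mathbb{R}$. Each fixed edge $e$ has a *response* $\lambda_e$, which is a sum of one or two basic functions. We require the following in every state $S$.

(B1) Every vertex lies on an $s$-$t$ path of fixed edges.

(B2) If $e=(u,v)$ is fixed, then $\lambda_e(x_e(S))=d_v(S)-d_u(S)\ge0$.

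(B3) Let $e=(u,v)$ be optional. If $e\in S$, then $d_u(S)=d_v(S)$ and $x_e(S)\ge0$. If $e\notin S$, then $x_e(S)=0$.

(B4) Load is conserved at every vertex other than $s$ and $t$. The total load entering $t$ is a number $\rho$ that does not depend on $S$.

**Lemma 3.2** *For every blueprint and every $M>0$, there is an instance on the same graph, with piecewise linear latency functions, whose profile is $d_t$. Moreover, $L(H)\ge M$ for every subgraph $H$ that omits a fixed edge.*

*Proof:* Let $m$ be the number of edges, and let $X\ge1$ bound all thresholds and the absolute values of all loads. By (B1) and acyclicity, each fixed edge lies on an $s$-$t$ path of fixed edges. For each fixed edge, send $5mX$ units along such a path. Call the resulting flow $b$, and its value $|b|$. Then $b_e\ge5mX$ on fixed edges and $b_e=0$ on optional edges. Define

$$r=|b|+\rho,\qquad \ell_e(y)=\big(\lambda_e(y-b_e)\big)^+ + M(y-b_e-X)^+,$$

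where $\lambda_e=0$ for optional edges. Since $|\rho|\le mX$, we have $r\ge|b|-mX>0$.

In state $S$, the amounts $b_e+x_e(S)$ form a feasible flow in $G_S$. By (B2) and (B3), the labels $d_v(S)$ satisfy (1) with equality on every edge of $G_S$. Hence $L(G_S)=d_t(S)$.

Now let $H$ omit a fixed edge $(u,v)$. Let $U$ consist of $u$ and its predecessors in a topological order. No edge enters $U$, so $b$ sends exactly $|b|$ units out of $U$. A flow in $H$ with $f_e\le b_e+2X$ on every edge therefore has value at most $|b|-5mX+2mX<r$. So every feasible flow in $H$ exceeds $b_e+2X$ on some edge, and that edge has latency at least $M$. ■

The instance is computed from the graph, the responses, $X$, $\rho$, and $M$. We never have to list the loads.

## 3.2 Programs

**Definition 3.3** A *program* is a sequence $z_0=0,z_1,\dots,z_N$ of functions on $2^K$. Each $z_i$ with $i\ge1$ is obtained from earlier functions by one of the following steps.

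- *Shift:* $z_i=z_j+c$ for a constant $c\ge0$.
- *Maximum* or *minimum:* $z_i=\max\{z_j,z_{j'}\}$ or $z_i=\min\{z_j,z_{j'}\}$.
- *Switch for $e\in K$:* $z_i=z_j\chi_e$.

Each $e\in K$ has exactly one switch, and $z_0$ is used only in shifts. The last step is a shift, and the *output* $z_N$ satisfies $z_N\ge z_i$ for all $i$.

The *graph* of a program has one vertex for each index $i$. This vertex has label $z_i$, and we also call it $z_i$. Each vertex $z_i$ with $i\ge1$ *owns* the following edges.

| Step | Owned edges | Response of the fixed edges |
|---|---|---|
| shift | $(z_j,z_i)$ | $c$ |
| maximum | $(z_j,z_i)$ and $(z_{j'},z_i)$ | $(x-R_i)^+$ |
| minimum | $(z_i,z_j)$ and $(z_i,z_{j'})$ | $(x-R_i)^+$ |
| switch for $e$ | $(z_0,z_i)$ and the optional edge $e=(z_i,z_j)$ | $(x-R_i)^+$ |

For $0<i<N$ there are also two fixed edges $(z_0,z_i)$ and $(z_i,z_N)$, with response $x^+$. We call them *rails*. They ensure (B1) for $s=z_0$ and $t=z_N$.

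This graph is acyclic. No edge enters $z_0$ or leaves $z_N$, so a cycle would use only owned edges that avoid $z_0$. The vertex of highest index on the cycle would own both an entering and a leaving edge of this kind. The table shows that no vertex does.

The next lemma says that the graph can meet arbitrary bounded demands at its vertices without any change to its labels.

**Lemma 3.4** *Let $\psi_1,\dots,\psi_N$ be functions on $2^K$, and let $P\ge1$ bound all $|\psi_i|$ and all $z_i$. Put $R_i=NP\cdot8^{N-i+1}$. Then there are loads of absolute value at most $2R_1$ that satisfy (B2) and (B3) and give each $z_i$, $i\ge1$, net inflow $\psi_i$. Moreover, $x_e(S)\ge P$ whenever $e\in S$.*

*Proof:* Fix a state. Give each rail a load equal to the difference of its labels. We assign loads to the edges owned by $z_N,z_{N-1},\dots,z_1$ in this order, keeping those owned by $z_i$ at most $2R_i$ in absolute value.

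When we reach $z_i$, all its incident edges have loads except those it owns. These must supply a net inflow $\psi$ with

$$|\psi|\le P+NP+\sum_{j>i}4R_j\le 2NP+\tfrac47R_i\le R_i-P.$$

*Shift.* Give the edge load $\psi$.

*Maximum.* Say $z_i=z_j$ in this state, and let $\delta=z_i-z_{j'}\in[0,P]$. Give $(z_{j'},z_i)$ load $R_i+\delta$, so that its response is $\delta$. Give $(z_j,z_i)$ load $\psi-R_i-\delta\le0$, so that its response is 0.

*Minimum.* Say $z_i=z_j$, and let $\delta=z_{j'}-z_i\in[0,P]$. Give $(z_i,z_{j'})$ load $R_i+\delta$ and $(z_i,z_j)$ load $-\psi-R_i-\delta\le0$. The responses are again $\delta$ and 0.

*Switch for $e$.* If $e\notin S$, then $z_i=0$. Give $(z_0,z_i)$ load $\psi\le R_i$, and give $e$ load 0. If $e\in S$, then $z_i=z_j$. Give $(z_0,z_i)$ load $R_i+z_i$, and give $e$ load $R_i+z_i-\psi\ge P$.

In each case the net inflow is $\psi$, conditions (B2) and (B3) hold, and the loads are at most $2R_i$ in absolute value. ■

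Taking all $\psi_i=0$ gives a blueprint with $\rho=0$. Lemma 3.2 then yields the following.

**Corollary 3.5** *The output of a program with $N$ steps is the profile of an acyclic instance with $N+1$ vertices.*

# 4 Stick Breaking

Given positions $p(e)$ in an interval $[0,L]$ and a set $D$ of edges, cut the interval at the points $p(e)$ with $e\in D$. Let $\mathrm{gap}_p(D)$ be the length of the longest piece.

## 4.1 A Bound for All Subnetworks

**Theorem 4.1** *Let $d$ be the standard labeling of a Nash flow in $G$. Give each edge $e=(u,v)$ the position $p(e)=d(u)\in[0,L(G)]$. Then for every set $D$ of edges,*

$$L(G-D)\ge\mathrm{gap}_p(D).$$

*More precisely, every open subinterval of $[0,L(G)]$ that is longer than $L(G-D)$ contains both $d(u)$ and $d(v)$ for some edge $(u,v)\in D$.*

*Proof:* It suffices to prove the second statement. Let $f$ be the Nash flow in $G$. We may assume that $L^*=L(G-D)$ is finite. Let $f^*$ be a Nash flow in $G-D$, with standard labeling $d^*$.

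Let $(a,a')\subseteq[0,L(G)]$ be longer than $L^*$, and choose $\theta$ with $a<\theta<a'-L^*$. Put

$$\Delta=d-d^*,\qquad U=\{v:\Delta(v)\le\theta\}.$$

Since $\Delta(s)=0<\theta<L(G)-L^*=\Delta(t)$, the set $U$ contains $s$ but not $t$. So both flows send a net amount $r$ out of $U$.

If $e=(u,v)$ leaves $U$ and $f^*_e>0$, then $\Delta(u)<\Delta(v)$ gives

$$\ell_e(f_e^*)=d^*(v)-d^*(u)<d(v)-d(u)\le\ell_e(f_e).$$

Hence $f_e>f^*_e$. At least one such edge exists, so $f$ carries strictly more than $f^*$ in total on the edges leaving $U$. Therefore $f_e>f_e^*$ on some edge $e=(u,v)$ entering $U$.

If this edge were not in $D$, then $\Delta(u)>\Delta(v)$ would give

$$\ell_e(f_e)=d(v)-d(u)<d^*(v)-d^*(u)\le\ell_e(f_e^*),$$

contradicting $f_e>f^*_e$. So $e\in D$. Finally, $f_e>0$ implies $d(u)\le d(v)$, and so

$$a<\theta<\Delta(u)\le d(u)\le d(v)=\Delta(v)+d^*(v)\le\theta+L^*<a'.\qquad ■$$

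**Remark 4.2** Suppose that $L(G)>c\cdot L(G-D)$ for a positive integer $c$. Dividing $[0,L(G)]$ into $c$ equal intervals gives $c$ vertex-disjoint edges of $D$ that avoid $s$ and $t$. Thus $c\le|D|$, and $G$ has at least $2c+2$ vertices. This recovers the bounds of [13] and [16].

## 4.2 Matching Networks

**Theorem 4.3** *For every $L>0$ and every $p:K\to[0,L]$, there is an instance with $O(k)$ vertices in which $L(G-D)=\mathrm{gap}_p(D)$ for all $D\subseteq K$.*

*Proof:* Number the edges so that $p(1)\le\dots\le p(k)$, and put $p(0)=0$ and $p(k+1)=L$. Starting from $v_0=0$, compute alternately

$$w_i=v_{i-1}+p(i)-p(i-1)\quad(1\le i\le k+1),\qquad v_i=w_i\chi_i\quad(1\le i\le k).$$

In the state $K\setminus D$, induction gives $w_i=p(i)-p(j)$, where $j$ is the largest element of $D\cup\{0\}$ below $i$. Hence $\max_iw_i=\mathrm{gap}_p(D)$. Computing this maximum and shifting it by 0 completes a program. Now apply Corollary 3.5. ■

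The zigzag through the vertices $v_i$ and $w_i$ is that of the Braess graphs of [16], here with unequal spacing. Together, the two theorems give our first main result.

**Corollary 4.4** *Let $\mathcal D$ be a family of subsets of $K$, with a target $c_D$ for each $D\in\mathcal D$. The following are equivalent.*

*(i) Some instance has $L(G)=1$ and $L(G-D)\le c_D$ for all $D\in\mathcal D$.*

*(ii) Some $p:K\to[0,1]$ has $\mathrm{gap}_p(D)\le c_D$ for all $D\in\mathcal D$.*

## 4.3 Consequences

A set of $j$ cuts leaves no piece longer than $1/(j+1)$ exactly when the cuts are at $1/(j+1),\dots,j/(j+1)$. This tells us which worst-case paradoxes can coexist.

**Corollary 4.5** *Let $\mathcal D$ be a family of $j$-element subsets of $K$, where $j\ge1$. Some instance with $L(G)>0$ has $L(G-D)=L(G)/(j+1)$ for all $D\in\mathcal D$ if and only if $K$ can be colored with $j$ colors so that each $D\in\mathcal D$ receives every color.*

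In the case $j=1$, every edge whose deletion halves the latency has position $L(G)/2$. By Theorem 4.1, deleting any set of such edges leaves latency at least $L(G)/2$.

Next, suppose that the edges $1,2,\dots,k$ are deleted in turn. Let $L_j$ be the latency after $j$ deletions.

**Corollary 4.6** *In every instance, and for every $q\ge1$ with $2q-2\le k$,*

$$L_0\le L_{q-1}+L_q+\dots+L_{2q-2}. \tag{2}$$

*Consider the constants $c$ such that, for every $k$, some instance with $L_0>0$ has $L_0\ge c(j+1)L_j$ for all $j\le k$. The largest of them is $\ln2$.*

*Proof:* We combine our theorems with two arguments from [7]. Let $y_1\ge\dots\ge y_q$ be the lengths of the pieces after $q-1$ cuts. After $i-1$ further cuts, one of the $i$ longest pieces is still intact. So $L_{q+i-2}\ge y_i$ by Theorem 4.1, and summing over $i$ gives (2). If $L_0\ge c(j+1)L_j$ for all $j$, then (2) gives $c\le\sum_{i=q}^{2q-1}1/i$. This sum tends to $\ln2$.

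For the converse, take $L=1$ and let $p(i)$ be the fractional part of $\log_2(2i+1)$. Put $q=j+1$. Repeated doubling matches the odd numbers $1,3,\dots,2q-1$ with the integers $q,\dots,2q-1$. So the first $j$ positions and the point 0 are, modulo 1, the numbers $\log_2q,\dots,\log_2(2q-1)$. The longest piece has length $\log_2(1+1/q)\le1/(q\ln2)$. Now apply Theorem 4.3. ■

**Corollary 4.7** *Let $D$ be a uniformly random subset of $K$. The infimum of $\mathbb{E}[L(G-D)]/L(G)$, over instances with $k$ optional edges and $L(G)>0$, is $(1+o(1))(\log_2k)/k$ as $k\to\infty$.*

*Proof:* By Theorems 4.1 and 4.3, we must minimize $\mathbb{E}[\mathrm{gap}_p(D)]$ over $p:K\to[0,1]$. Order the edges by position.

For equally spaced positions, the gap is $(Y+1)/(k+1)$, where $Y$ is the length of the longest run of kept edges. Since $\Pr[Y\ge j]\le k2^{-j}$, we have $\mathbb{E}[Y]\le\log_2k+O(1)$. This proves the upper bound.

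For the lower bound, fix $p$ and $\epsilon\in(0,1)$. Put $q=\lfloor(1-\epsilon)\log_2k\rfloor$ and $N=\lceil(k+1)/q\rceil$. The $k$ positions divide $[0,1]$ into $k+1$ segments. If one of them is longer than $1/N$, then the gap always exceeds $1/N$.

Otherwise, group the segments into $N$ blocks of at most $q$ consecutive segments. Each block has length at most $q/N$, so at least $\epsilon N/q$ blocks have length at least $(1-\epsilon)/N$. A block keeps all its interior edges with probability at least $2^{-q}\ge k^{\epsilon-1}$, independently of the other blocks. Hence the gap is at least $(1-\epsilon)/N$ with probability $1-o(1)$, uniformly in $p$. Letting $\epsilon\to0$ finishes the proof. ■

# 5 Universality

## 5.1 General Latency Functions

A program computes only non-decreasing functions of $S$. To obtain other functions, we add a new sink and feed it in two ways. One inflow grows by a fixed amount with each edge kept. The other is a decreasing function of $S$ that a program controls. Every function of $S$ is a sum of two such terms, and this lets us balance the sink at any label between 1 and 2.

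**Theorem 5.1** *Let $F:2^K\to[1,2]$ and $M>0$. There is an acyclic instance with piecewise linear latency functions whose profile is $F$, and in which $L(H)\ge M$ for every subgraph $H$ that omits a fixed edge. If $M$ is rational and $F$ is given by a Boolean circuit that outputs its binary digits, then the instance can be constructed in polynomial time.*

*For every $c>2$, some function $2^K\to[1,c]$ is not a profile.*

*Proof:* The last claim holds because every profile satisfies $F(\{1\})\le2F(\emptyset)$, by Remark 4.2. For the rest, we construct a blueprint with $d_t=F$ and apply Lemma 3.2.

*Step 1: the program.* Write

$$2-F=\sum_i\alpha_i\beta_i,$$

where each $\alpha_i$ is positive and each $\beta_i$ is a function from $2^K$ to $\{0,1\}$. In general we use indicators of single states. If $F$ is given by a circuit, we use the binary digits of $2-F$. By adding a term with $\beta_i=0$, we may assume that $\alpha=\sum_i\alpha_i\ge1$.

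For $0\le j\le k$, define

$$y_{ij}(S)=\begin{cases}1&\text{if }|S|>j,\\ 1-\beta_i(S)&\text{if }|S|=j,\\ 0&\text{if }|S|<j.\end{cases}$$

Then

$$\sum_{i,j}\alpha_i\big(1-y_{ij}(S)\big)=\alpha(k-|S|)+2-F(S). \tag{3}$$

Each $y_{ij}$ is a monotone Boolean function. So it can be computed from the $\chi_e$ and the constants 0 and 1 by minima and maxima.

Our program first creates these two constants by shifts. Let $o$ be the vertex with label 1. The program obtains each $\chi_e$ by applying the switch for $e$ to $o$, and it then computes all the $y_{ij}$. It ends with the shift $z_N=o+0$.

*Step 2: the new sink.* Put

$$\mu=(k+1)(1+\alpha),\qquad B=\mu\alpha.$$

Add to the graph of the program a sink $t$ with label $F$. For each $e\in K$, add a vertex $w_e$ whose label is 1 if $e\in S$ and $F(S)$ otherwise. Move the head of the optional edge $e$ from $o$ to $w_e$. Then add the following fixed edges.

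| Edge | Response | Load |
|---|---|---|
| $(z_N,t)$ | $x^+$ | $F-1$ |
| $(o,w_e)$ | $x^+$ | $F-1+B\chi_e-x_e$ |
| $(w_e,t)$ | $(x-B)^+$ | $F-1+B\chi_e$ |
| $(y_{ij},t)$ | $\min\{x/\alpha_i,1\}+(x/\alpha_i-\mu)^+$ | $\alpha_i\big(F-1+\mu(1-y_{ij})\big)$ |

Here $x_e$ is the load of the optional edge $e$, which we define next. The graph is still acyclic and satisfies (B1).

Let the demand $\psi$ at each program vertex be the total load leaving it in this table, with the terms $-x_e$ omitted. The demands are bounded by

$$P=1+k(B+1)+\alpha(k+1)(\mu+1).$$

Lemma 3.4 supplies the remaining loads, including the $x_e$. It guarantees that $x_e(S)\ge P\ge B+1$ for $e\in S$.

*Step 3: verification.* Condition (B3) still holds, because $o$ and $w_e$ have the same label when $e\in S$. Condition (B2) is clear for $(z_N,t)$. For the other new edges, we use $0\le F-1\le1\le\mu\le B$.

- If $e\in S$, then $(o,w_e)$ has non-positive load and response 0, while $(w_e,t)$ has response $F-1$.
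- If $e\notin S$, then both edges have load $F-1$. Their responses are $F-1$ and 0, respectively.
- If $y_{ij}=1$, then $(y_{ij},t)$ has response $(F-1)+0$. If $y_{ij}=0$, it has response $1+(F-1)$.

In every case the response equals the difference of the labels.

It remains to check (B4). Compared with the balance given by Lemma 3.4, the vertex $o$ loses $\sum_{e\in K}x_e$ from both its inflow and its outflow. So load is conserved at every program vertex other than $s$. By the table, it is also conserved at each $w_e$. By (3), the load entering $t$ is

$$(k+1)(F-1)+B|S|+\alpha(k+1)(F-1)+\mu\big(\alpha(k-|S|)+2-F\big)=\mu(1+\alpha k).$$

This does not depend on $S$, so we have a blueprint.

*Step 4: size.* Suppose that $F$ is given by a circuit. We compute $y_{ij}$ by Berkowitz's method [2]. Take a circuit for $1-\beta_i$ with negations only at its inputs. Replace each negated input $1-\chi_e$ by the indicator of $|S\setminus\{e\}|\ge j$. The resulting monotone function $g$ agrees with $1-\beta_i$ when $|S|=j$. Hence

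$$y_{ij}=\max\{\min\{g,T_j\},T_{j+1}\},$$

where $T_j$ is the indicator of $|S|\ge j$. Each of these threshold indicators has a monotone circuit of size $O(k^2)$, by dynamic programming.

The program therefore has polynomial length. The thresholds $R_i$, the bound $X=2R_1+P$, and all other numbers in the construction have polynomially many bits. ■

## 5.2 Linear Latency Functions

The responses $\sigma(x-R)^+$ are not linear, but Braess's four-vertex network can imitate them at the cost of an additive constant.

**Theorem 5.2** *For every $F:2^K\to\mathbb{R}$ there is a constant $C$ such that $F+C$ is the profile of an instance with linear latency functions. If $F$ is given by a Boolean circuit that outputs its binary digits, then $C$ and the instance can be computed in polynomial time.*

*Proof:* We may add a constant to $F$ and rescale all latencies, so assume that $F$ takes values in $[1,2]$. Take the blueprint from Theorem 5.1, and take $X$, $b$, and $r$ from the proof of Lemma 3.2.

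Let $\tau$ be a basic function in the response of a fixed edge $e$. Recall that $b_e\ge5X$ and that all thresholds lie in $[0,X]$. We claim that for every sufficiently large $A$ there is a two-terminal network with linear latency functions whose equilibrium latency is

$$A+\tau(y-b_e)\qquad\text{at every rate } y\in[b_e-X,\,b_e+X].$$

If $\tau$ is constant, use one edge. In the other two cases, $A\ge4\sigma b_e$ will suffice. If $\tau(x)=\sigma\min\{x,R\}$, use two parallel edges with latencies $A+\sigma R$ and $A+\sigma(x-b_e)$.

Now let $\tau(x)=\sigma(x-R)^+$. Put $J=2X$ and $y_0=b_e+R-2J\in[0,b_e]$. Take Braess's network from the Introduction, with the latencies $x$ and 1 replaced by $Ax/(2J)$ and $A/2$.

- At a rate $y\in[J,2J]$, route $2J-y$ units on the middle path and $y-J$ units on each outer path. This is a Nash flow with latency $A$.
- At a rate $y\ge2J$, route $y/2$ units on each outer path. This is a Nash flow with latency $A+\frac{A}{4J}(y-2J)$.

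In parallel with this network, add an edge with latency $A+\sigma'(x-y_0)$, where $1/\sigma'=1/\sigma-4J/A$. Our bound on $A$ gives $0<\sigma'\le2\sigma$, so both coefficients of this latency function are non-negative.

The combined network has latency $A$ at all rates in $[y_0+J,\,y_0+2J]$, and this interval contains $[b_e-X,\,b_e+R]$. For $\eta\ge0$, it has latency $A+\eta$ at the rate

$$(2J+4J\eta/A)+(y_0+\eta/\sigma')=b_e+R+\eta/\sigma.$$

This proves the claim.

Number the vertices of the blueprint in topological order by integers $\nu(v)$, with $\nu(s)=0$, and let $Q$ be large. Replace each fixed edge $(u,v)$ by one or two of the above networks in series, one for each basic function in its response. Choose their constants $A$ to be equal and to sum to $Q(\nu(v)-\nu(u))$. Give each optional edge $(u,v)$ the constant latency $Q(\nu(v)-\nu(u))$.

In state $S$, route $b_e+x_e(S)$ units at equilibrium through the network that now stands for each edge $e$ of $G_S$. The labels $d_v(S)+Q\nu(v)$ extend to the new vertices and satisfy (1). So the profile is $F+Q\nu(t)$. In the circuit case, $Q$ needs only polynomially many bits. ■

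The constant $C$ cannot be bounded independently of $k$, even for functions with values in $\{0,1\}$.

**Proposition 5.3** *Let $\delta>0$. Suppose that an instance with linear latency functions has profile $F(S)=1$ for even $|S|$ and $F(S)=1+\delta$ for odd $|S|$. Then $\delta\le\sqrt{2/k}$.*

*Proof:* Let $a_e$ be the slope of $\ell_e$, and let $\Phi(f)=\sum_e\int_0^{f_e}\ell_e(x)\,dx$ be the potential of [1]. A Nash flow with latency $L$ satisfies $rL/2\le\Phi\le rL$.

Let $S'\subset S$ have Nash flows $f'$ and $f$, and put $W=\sum_ea_e(f_e-f'_e)^2$. Since $f'$ is feasible in $G_S$, we have $\sum_e\ell_e(f_e)(f'_e-f_e)\ge0$. Expanding $\Phi$ about $f$ therefore gives $\Phi(f')-\Phi(f)\ge W/2$. By the Cauchy–Schwarz inequality,

$$rF(S)\le\sum_e\ell_e(f_e)f'_e=rF(S')+\sum_ea_ef'_e(f_e-f'_e)\le rF(S')+\sqrt{rF(S')W}.$$

Now add the $k$ edges one at a time. The potential never increases. At each of the $\lceil k/2\rceil$ steps from latency 1 to latency $1+\delta$, it falls by at least $r\delta^2/2$. Its initial value is at most $r$, and its final value is at least $r/2$. Hence $\lceil k/2\rceil\delta^2\le1$. ■

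## 5.3 Hardness

Roughgarden's hardness results [16] concern finding a nearly optimal subnetwork. Our theorems show that finding a locally optimal one is also hard. They also determine the complexity of design when some edges may fail. All numerical data below are rational.

**Corollary 5.4**

*(a) For instances with piecewise linear latency functions, it is PLS-complete to find a subgraph $H$ with $L(H)\le L(G)$ that cannot be improved by deleting or restoring any single edge of $G$.*

*(b) For instances with linear latency functions and a given set $K$, it is PLS-complete to find a state that cannot be improved by deleting or restoring one edge of $K$.*

*(c) Given an instance with linear latency functions, a partition $K=K_1\cup K_2$, and a number $c$, it is $\Sigma_2^p$-complete to decide whether some $S_1\subseteq K_1$ has $L(G_{S_1\cup S_2})\le c$ for every $S_2\subseteq K_2$.*

*Proof:* Nash flows minimize the potential $\Phi$ [1]. With piecewise linear latency functions, this is a convex quadratic program, which can be solved exactly in polynomial time [12]. This gives the three membership claims.

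In the PLS-complete problem Flip [11], we are given a circuit whose output is read as a binary number. We seek an input whose value cannot be decreased by changing one bit. Map the values into $[1,2]$ by an increasing affine map, and call the resulting function $F$.

For (a), apply Theorem 5.1 with $M=3$. Every subgraph $H$ with $L(H)\le L(G)$ is then some $G_S$. If $H$ is locally optimal, then $S$ solves Flip. For (b), apply Theorem 5.2.

For (c), we reduce from deciding whether $\exists S_1\,\forall S_2\ \varphi(S_1,S_2)$ holds for a Boolean formula $\varphi$. This problem is $\Sigma_2^p$-complete [17]; see also [10]. Apply Theorem 5.2 to the function that is 1 when $\varphi$ holds and 2 otherwise, and put $c=1+C$. ■

# 6 Extensions

We now realize more functions whose values differ by a factor greater than two. For an ordered set $S$ and $e\in S$, let $S_{<e}$ and $S_{>e}$ be the sets of elements before and after $e$. We say that the ordering *splits $F$ at $S$* if

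$$F(S)\le F(S_{<e})+F(S_{>e})\qquad\text{for every }e\in S. \tag{4}$$

**Theorem 6.1** *Let $F:2^K\to[0,\infty)$.*

*(a) If $F$ is a profile, then for every $S$ some ordering of $K$ splits $F$ at $S$.*

*(b) If $F$ is non-decreasing and some ordering of $K$ splits $F$ at every $S$, then $F$ is a profile.*

*Proof:* For (a), apply Theorem 4.1 to $G_S$ and order $S$ by position. Deleting $e$ and all later edges leaves the interval $(0,p(e))$ uncut, so $F(S_{<e})\ge p(e)$. Similarly, $F(S_{>e})\ge F(S)-p(e)$. Adding these inequalities gives (4).

For (b), let the ordering be $1,\dots,k$. We give a program that computes

$$F_e(S)=F(S\cap\{1,\dots,e\})$$

for $e=0,1,\dots,k$ in turn. Its switch for $e$ is $v_e=F_{e-1}\chi_e$. Every function in the program will be at most $F=F_k$, so Corollary 3.5 will apply.

Suppose that $v_1,\dots,v_e$ have been computed. Let $T=\{g_1<\dots<g_q\}$ be a subset of $\{1,\dots,e\}$. Put $c_j=F(\{g_{j+1},\dots,g_q\})$ for $0\le j\le q$, and put $c_{q+1}=0$. These numbers are non-increasing, so the program can compute

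$$u_0=c_0-c_1,\qquad u_j=\min\{u_{j-1},v_{g_j}\}+c_j-c_{j+1}\quad(1\le j\le q).$$

We make two claims.

(C1) $u_j(S)\le F(S\cap T)$ for all $j$ and $S$.

(C2) If $T\subseteq S$, then $u_q(S)=F(T)$.

For (C1), let $i\le j$ be the largest index with $g_i\notin S$, or 0 if there is none. Then $u_i(S)=c_i-c_{i+1}$, and therefore

$$u_j(S)\le c_i-c_{j+1}\le F(\{g_{i+1},\dots,g_j\})\le F(S\cap T).$$

The middle inequality is an equality if $j=q$. Otherwise it is (4) for the set $\{g_{i+1},\dots,g_q\}$ and the element $g_{j+1}$.

For (C2), we show by induction that $u_j(S)=c_0-c_{j+1}$. This holds for $j=0$. By (4) and monotonicity,

$$u_{j-1}(S)=c_0-c_j\le F(\{g_1,\dots,g_{j-1}\})\le v_{g_j}(S),$$

which gives the inductive step.

By the two claims, the maximum of the functions $u_q$ over all $T\subseteq\{1,\dots,e\}$ is $F_e$. By (C1), every intermediate function is at most $F$. After computing $F_k$, we end with a shift by 0. ■

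**Corollary 6.2** *(a) Let $\phi:\{1,\dots,k+1\}\to[0,\infty)$ be non-decreasing. Then $S\mapsto\phi(|S|+1)$ is a profile if and only if $\phi(a+b)\le\phi(a)+\phi(b)$ whenever $a+b\le k+1$.*

*(b) For $k\le3$, a non-decreasing function $F:2^K\to[0,\infty)$ is a profile if and only if for every $S$ some ordering splits $F$ at $S$.*

*Proof:* In (a), the inequalities (4) express subadditivity of $\phi$, whatever the ordering. In (b), they do not depend on the ordering when $|S|\le2$. So the ordering that works for $K$ works for every $S$. ■

# 7 Future Work

## 7.1 Characterizing All Profiles

We have determined exactly which upper bounds a profile can meet once $L(G)$ is fixed. We have also found the largest range in which profiles are unconstrained. A full description remains open, even for non-decreasing functions with $k\ge4$.

**Open Question 1** Which functions are profiles? Is the set of profiles on $k$ edges a finite union of polyhedral cones?

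## 7.2 Linear Latency Functions

Proposition 5.3 gives an upper bound for the following question, which we have not matched.

**Open Question 2** How large can $\delta$ be, as a function of $k$, if every function $2^K\to[1,1+\delta]$ is the profile of an instance with linear latency functions?

The networks of Theorem 5.2 contain copies of Braess's network, so deleting a fixed edge may lower their latency. This is why Corollary 5.4(b) restricts changes to $K$.

**Open Question 3** Does Corollary 5.4(a) hold for linear latency functions?

## References

[1] M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[2] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[3] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 12:258–268, 1968.

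[4] M. Burov, C. Kizilkale, A. Kurzhanskiy, and M. Arcak. Detecting Braess routes: An algorithm accounting for queuing delays with an extended graph. arXiv:2107.08374, 2021.

[5] J. Call. Differentiable discovery of real-world Braess's paradox subgraphs. arXiv:2612.48613, 2026.

[6] P. Cenciarelli, D. Gorla, and I. Salvo. A polynomial-time algorithm for detecting the possibility of Braess paradox in directed graphs. arXiv:1610.09320, 2016.

[7] N. G. de Bruijn and P. Erdős. Sequences of points on a circle. *Indagationes Mathematicae*, 11:46–49, 1949.

[8] G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1(1):15–21, 1974.

[9] D. Fotakis, A. C. Kaporis, and P. G. Spirakis. Efficient methods for selfish network design. *Theoretical Computer Science*, 448:9–20, 2012.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37(1):79–100, 1988.

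[12] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[13] H. Lin, T. Roughgarden, and É. Tardos. A stronger bound on Braess's Paradox. In *Proceedings of the 15th Annual Symposium on Discrete Algorithms*, 2004.

[14] H. Lin, T. Roughgarden, É. Tardos, and A. Walkover. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM Journal on Discrete Mathematics*, 25(4):1667–1686, 2011.

[15] I. Milchtaich. Network topology and the efficiency of equilibrium. *Games and Economic Behavior*, 57(2):321–346, 2006.

[16] T. Roughgarden. On the severity of Braess's Paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences*, 72(5):922–953, 2006. Numbering follows the manuscript of January 20, 2004.

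[17] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[18] G. Valiant and T. Roughgarden. Braess's paradox in large random graphs. *Random Structures and Algorithms*, 37(4):495–515, 2010.

[19] J. Verbree and A. Cherukuri. Wardrop equilibrium and Braess's paradox for varying demand. arXiv:2310.04256, 2023.

[20] J. G. Wardrop. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers, Part II*, 1:325–378, 1952.

[21] D. H. Wolaver. Proof in graph of the "no-gain" property of resistor networks. *IEEE Transactions on Circuit Theory*, 17, 1970.

[22] J. Yao, W. Huang, A. Chen, Z. Cheng, S. An, and G. Xu. Paradox links can improve system efficiency: An illustration in traffic assignment problem. *Transportation Research Part B*, 129, 2019.
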